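# Polynomial-Time Upper Bounds of Spread That Are Tight after Inflating the Propagation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zhang, Zang and Guo bound the spread in the Independent Cascade (IC) model by a sum over walks. On a network with $N$ nodes, this bound and its nonbacktracking and message-passing refinements can be too large by a factor of order $N$. We give deterministic upper bounds that stay below the true spread of a network with inflated probabilities, up to a factor close to 1. For every directed network and fixed $\varepsilon,\delta>0$, we compute in polynomial time an upper bound that is at most $1+\delta$ times the spread obtained when each probability $p$ is replaced by $\min\{1,O(\log N)\,p^{1-\varepsilon}\}$. For symmetric probabilities, an elimination algorithm achieves the factor 1.01 when each $p$ is only multiplied by $O(\log N)$. Neither result assumes anything about degrees, weight sums or the spectral radius. Both hold node by node, and both yield lower bounds.

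**Index Terms**—Influence spread, independent cascade, upper bounds, deterministic algorithms.

## 1 Introduction

A viral marketing campaign recruits a few users of a social network and relies on them to persuade others. Kempe et al. [2] measure the value of such a seed set $S$ by its *spread* $\sigma_P(S)$, the expected number of users eventually activated. Here $P$ is the matrix of propagation probabilities. Computing the spread under the IC model is #P-hard [3]. Monte-Carlo simulation estimates it, but gives no bound that holds with certainty.

The main theorem of Zhou et al. [1] supplies such a bound:

$$\sigma_P(S)\le\sum_{t=0}^{N-|S|}\Pi_0^S\,P^t\,\mathbf 1, \tag{1}$$

where $\Pi_0^S$ is the indicator row vector of $S$. If all row sums or all column sums of $P$ are below 1, the right side is at most $\Pi_0^S(I-P)^{-1}\mathbf 1$. Sharper bounds were later obtained from nonbacktracking walks [6], [7] and from dynamic message passing [8].

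These bounds come with no guarantee of tightness on general networks. Section 5.1 gives a network of spread at most 2 on which (1) and the basic bounds of [6], [8] are all at least $N-o(1)$. The spread reaches this order only if a probability is multiplied by $\Omega(N)$. This leads to a question: *can a bound be computed in polynomial time that, on every network, overestimates the spread no more than a moderate increase of the probabilities would?*

We make three **contributions**.

1) For every directed network we compute $U(S)$ with
$$\sigma_P(S)\le U(S)\le(1+\delta)\,\sigma_{P^*}(S),\qquad p^*_e=\min\{1,Lp_e^{1-\varepsilon}\},$$
where $L=O(\varepsilon^{-1}\log(N/\delta))$. The time is $(N/\delta)^{O(1/\varepsilon)}$ times a polynomial in the input length (Theorem 1 and Corollary 1).

2) For symmetric $P$ we obtain the same inequalities with $\delta=0.01$ and $p_e^*=1-e^{-Lp_e}\le Lp_e$. Here $L=32\ln(3M)$, and $M\le N$ is the largest number of nodes that the algorithm merges into one. The cost is $O(N^3)$ arithmetic operations and $O(N^2)$ minimum cuts (Theorem 2).

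3) We derive lower bounds with corresponding guarantees (Corollary 2). Lower bounds were proposed as future work in [1].

The guarantees compare $U(S)$ with the spread of an inflated network. They are not approximation ratios for $\sigma_P(S)$ itself.

Section 2 fixes notation. Sections 3 and 4 treat arbitrary and symmetric networks. Section 5 discusses the bounds, Section 6 reviews related work, and Section 7 concludes.

TABLE 1. Main notation

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $N$ | network and its number of nodes |
| $P=(p_e)$, $P^*=(p_e^*)$ | given and inflated probabilities |
| $\tau$, $\tau^*$ | matrices of connection probabilities under $P$ and $P^*$ |
| $p^H$ | product of $p_e$ over the edges $e\in H$ |
| $R$ | computed upper bound on $\tau$ |

## 2 Preliminaries

Let $G$ be a simple directed graph with $N\ge2$ nodes and probabilities $p_e\in(0,1]$. Declare each edge $e$ *live* independently with probability $p_e$. The set activated by $S$ in the IC model has the law of the set reachable from $S$ along live edges [2].

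Let $\tau(x,y)$ be the probability that $x$ reaches $y$, with $\tau(x,x)=1$. A set of edges is live if all its edges are live. Matrix inequalities are read entrywise.

Harris's inequality [20] states that increasing events $\mathcal A,\mathcal B$ of independent bits satisfy $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)\mathbb P(\mathcal B)$. In particular, in any network,

$$\tau(x,v)\,\tau(v,y)\le\tau(x,y). \tag{2}$$

If $P$ is symmetric, the two directions of an edge may share a single coin, because a cascade tests each pair of nodes at most once.

## 3 An Upper Bound for Arbitrary Networks

The recursion behind (1) stores one number per node, so it cannot see that many walks depend on the same few edges. We store a short list of edge sets instead. When many sets share a common part and one of them is almost sure to be completed, we keep only the common part. This is an algorithmic use of Razborov's approximation method [12].

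### 3.1 Preparations

Give the elements of a finite set weights $q_e\in(0,1/4]$. For a family $\mathcal F$ of subsets, define the *load* of a set $K$ by

$$\Lambda_{\mathcal F}(K)=\sum_{H\in\mathcal F,\ H\supseteq K}q^{H\setminus K}.$$

The first preparation is a form of the spread lemma [14], [15], [17]. We prove the weighted version that we need, following the planting argument of [16].

**Proposition 1.** Suppose that the members of $\mathcal F$ have size at most $N$, and that $\Lambda_{\mathcal F}(K)\le1$ for all nonempty $K$. Let $0<\eta<1$, and let $T\ge\log_2(N/\eta^2)$ be an integer. If each $e$ is live independently with probability at least $\min\{1,4Tq_e\}$, then

$$\mathbb P(\mathcal F\text{ has a live member})\ge(1-\eta)\min\{1,\Lambda_{\mathcal F}(\varnothing)\}.$$

*Proof.* Call a distribution $\nu$ on sets *diffuse* if $\nu(H\supseteq J)\le q^J$ for all $J$.

*One round.* Let $\nu$ be diffuse. Let $\omega$ contain each $e$ independently with probability $r_e=4q_e$, and denote its law by $\mu$. Draw $H\sim\nu$ independently and put $Y=H\cup\omega$. Then draw a fresh $H'$ from the conditional law of $H$ given $Y$. Thus $H'\sim\nu$ and $H'\setminus\omega\subseteq H\cap H'$.

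The pair $(H,Y)$ has probability $\nu(H)\mu(Y)\mathbf 1[H\subseteq Y]/r^H$. So $Y$ has law $Z\mu$, where $Z(Y)=\sum_{H\subseteq Y}\nu(H)/r^H$. Hence $\mathbb E[1/Z(Y)]\le1$. Summing over $Y$ first, we also obtain

$$\begin{aligned}
\mathbb E\big[Z(Y)\,4^{|H\cap H'|}2^{-|H'|}\big]
&=\sum_{H,H'}\frac{\nu(H)\nu(H')\,2^{-|H'|}}{q^{H\cap H'}}\\
&\le\sum_{H'}\nu(H')2^{-|H'|}\sum_{J\subseteq H'}\frac{\nu(H\supseteq J)}{q^J}\le1.
\end{aligned}$$

By Jensen's inequality, the two bounds give $\mathbb E\log_2Z\ge0$ and $\mathbb E\log_2Z+2\,\mathbb E|H\cap H'|\le\mathbb E|H'|$. Therefore $\mathbb E|H'\setminus\omega|\le\frac12\mathbb E|H|$.

*Iteration.* Let $\nu_1$ be the law of $H'\setminus\omega$ given $\omega$. It is diffuse, because $H'\setminus\omega\subseteq H$ and $H$ is independent of $\omega$. Each set in its support, together with $\omega$, contains a set in the support of $\nu$.

Perform $T$ such rounds with independent samples $\omega_1,\dots,\omega_T$. If $\nu$ is supported on sets of size at most $N$, the mean size under $\nu_T$ has expectation at most $N2^{-T}\le\eta^2$. If $\bigcup_i\omega_i$ contains no set in the support of $\nu$, that mean is at least 1. This event therefore has probability at most $\eta^2$. The union contains each $e$ independently with probability at most $\min\{1,4Tq_e\}$, so the same bound holds for the live elements.

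*Conclusion.* We may assume that $\mathcal F$ is nonempty and $\varnothing\notin\mathcal F$. Put $\Lambda=\Lambda_{\mathcal F}(\varnothing)$, $\lambda=\min\{1,\Lambda\}$ and $n=\lceil1/\Lambda\rceil\le2/\lambda$. Take $n$ disjoint copies of the ground set, and give each copy of each $H\in\mathcal F$ mass $q^H/(n\Lambda)$.

A nonempty set $J$ within one copy is then covered with probability $q^J\Lambda_{\mathcal F}(J)/(n\Lambda)\le q^J$, so this distribution is diffuse. The probability $\pi$ in the statement thus satisfies $(1-\pi)^n\le\eta^2$. Hence $\pi\ge1-\eta^\lambda\ge\lambda(1-\eta)$, by concavity in $\lambda$. □

Call $K$ *heavy* if $\Lambda_{\mathcal F}(K)>1$. A *plucking* chooses an inclusion-maximal heavy set $K$ and replaces all members containing $K$ by the single member $K$. Its *link* is the family $\{H\setminus K:K\subseteq H\in\mathcal F\}$, taken before the replacement. The procedure $\mathrm{Reduce}(\mathcal F)$ plucks until no set is heavy.

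**Proposition 2.** Let the members of $\mathcal F$ have size at most $N$, and let $\mathcal G=\mathrm{Reduce}(\mathcal F)$.

(a) At most $|\mathcal F|$ pluckings occur, and every member of $\mathcal F$ contains a member of $\mathcal G$.

(b) All loads of $\mathcal G$ are at most 1. In particular, $\sum_{H\in\mathcal G}q^H\le1$.

(c) Under the probabilities of Proposition 1, each link has a live member with probability at least $1-\eta$.

*Proof.* A member contributes at most 1 to a load, so a heavy set lies in at least two members. Each plucking therefore shrinks the family, and it replaces members only by their subsets. This gives (a), and (b) is the stopping rule.

In the link of $K$, a set $J$ disjoint from $K$ has load $\Lambda_{\mathcal F}(K\cup J)$, and all other sets have load 0. This load exceeds 1 for $J=\varnothing$ and is at most 1 otherwise, by maximality. Proposition 1 gives (c). □

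*Plucking thus preserves upper bounds, and it is nearly lossless once the probabilities are inflated.*

### 3.2 The upper bound

Fix a rational $\delta\in(0,1]$ and $\varepsilon\in\{1/2,1/3,\dots\}$. Set

$$\gamma=\frac\delta6,\quad\theta=\Big(\frac{\gamma}{N^2}\Big)^{1/\varepsilon},\quad\eta=\frac{\gamma\theta}{N^3},\quad T=\Big\lceil\log_2\frac N{\eta^2}\Big\rceil,\quad L=8T.$$

Let $q_e$ be the least integer power of 2 that is at least $p_e^{1-\varepsilon}$. Then

$$p_e^*:=\min\{1,Lp_e^{1-\varepsilon}\}\ge\min\{1,4Tq_e\}.$$

Call $e$ *weak* if $q_e\le1/4$. Put $\bar e=\{e\}$ for a weak edge and $\bar e=\varnothing$ otherwise. Edges that are not weak have $p_e^*=1$.

**Algorithm 1: Plucked walk bound**

1. Set $D=0$. Perform steps 2–4 for each source $x\in V$.
2. Set $\mathcal F_x^0=\{\varnothing\}$, and let $\mathcal F_v^0$ be the empty family for $v\ne x$.
3. For $t=1,\dots,N-1$ and each $v\in V$, compute
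$$\mathcal G_v^t=\mathrm{Reduce}\big(\mathcal F_v^{t-1}\cup\{H\cup\bar e:\ e=(u,v)\in E,\ H\in\mathcal F_u^{t-1}\}\big).$$
Keep $\mathcal F_v^t=\{H\in\mathcal G_v^t:p^H\ge\theta\}$. For each discarded $H$, add $p^H$ to $D(x,v)$.
4. For each $v$, set $W(x,v)=\sum_{H\in\mathcal F_v^{N-1}}p^H$.
5. Output $R=(I-D)^{-1}W$.

**Theorem 1.** On every directed network, the row sums of $D$ are at most $\gamma$, and

$$\tau\le(I-D)^{-1}W\le(1+\delta)\,\tau^*. \tag{3}$$

*Proof.* *Convergence.* A discarded set satisfies $p^H\le\theta^\varepsilon q^H$. Hence

$$D(x,v)\le\theta^\varepsilon\sum_{t=1}^{N-1}\sum_{H\in\mathcal G_v^t}q^H. \tag{4}$$

By Proposition 2(b), every row sum is at most $N^2\theta^\varepsilon=\gamma$. So $(I-D)^{-1}=\sum_{j\ge0}D^j$.

*Validity.* Suppose that a simple path $x=v_0,\dots,v_j=y$ is live, and put $v_t=y$ for $t>j$. Start from $\varnothing\in\mathcal F_x^0$. If a member of $\mathcal F_{v_{t-1}}^{t-1}$ lies in the part of the path up to $v_{t-1}$, then by Proposition 2(a) a member of $\mathcal G_{v_t}^t$ lies in the part up to $v_t$.

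If no such member is discarded, $\mathcal F_y^{N-1}$ has a live member. Otherwise a live set $H$ is discarded at some node $v$, and $v$ reaches $y$ without using $H$. For fixed $H$ and $v$, this has probability at most $p^H\tau(v,y)$. The union bound gives $\tau\le W+D\tau$, and hence $\tau\le(I-D)^{-1}W$.

*Tightness.* Fix $x$ and work under $P^*$. Since $p_e\le q_e$, Proposition 2(b) gives $|\mathcal F_v^t|\le1/\theta$. Each call of Reduce thus receives at most $N/\theta$ sets, and the run from $x$ makes at most $N^3/\theta$ pluckings.

Let $\mathcal E$ be the event that every link of this run has a live member. It is increasing, and $\mathbb P(\mathcal E)\ge1-\gamma$ by Proposition 2(c).

On $\mathcal E$, a family with a live member after a plucking also had one before it. Indeed, if $K$ and $H\setminus K$ are live, then so is $H$. Edges that are not weak are always live. Induction on $t$ now shows that, on $\mathcal E$, the node $x$ reaches $v$ whenever $\mathcal G_v^t$ has a live member. Harris's inequality and Proposition 1 give

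$$\tau^*(x,v)\ge(1-\gamma)(1-\eta)\sum_{H\in\mathcal G_v^t}q^H. \tag{5}$$

Put $c=(1-\gamma)^{-2}$. By (4) and (5), we have $W\le c\tau^*$ and $D\le(c\gamma/N)\tau^*$. By (2), it follows that $D\tau^*\le c\gamma\,\tau^*$. Therefore

$$\sum_{j\ge0}D^jW\le\frac{c}{1-c\gamma}\,\tau^*\le\frac{\tau^*}{1-3\gamma}\le(1+\delta)\tau^*.\qquad\square$$

*Unlike the inverse in [1], the inverse in (3) needs no hypothesis on $P$. There is also no additive error, so (3) is informative even for exponentially small probabilities.*

**Corollary 1.** For every network and seed set $S$, one run of Algorithm 1 on $N+1$ nodes yields $U(S)$ with

$$\sigma_P(S)\le U(S)\le(1+\delta)\,\sigma_{P^*}(S),$$

where $L=O(\varepsilon^{-1}\log(N/\delta))$. Moreover, $U(S)$ never exceeds the right side of (1). If all $p_e\le L^{-1/\varepsilon}$, then $p_e^*$ may be replaced by $p_e^{1-2\varepsilon}$.

*Proof.* Add a node $s$ with an edge of probability 1 to each seed. Let $U(S)$ be the smaller of $\sum_{v\in V}R(s,v)$ and the right side of (1), and sum (3) over $v\in V$. The last claim follows from $L\le p_e^{-\varepsilon}$. □

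### 3.3 An example

**Example 1.** Take an edge $e=(s,a)$ of probability $\alpha$, and $n$ paths $a\to b_i\to z$ whose edges have probability $\beta$. Assume that all edges are weak, that $\alpha\beta\ge\theta$, and that $n\beta^2>1$.

The bound (1) assigns $z$ the value $\alpha n\beta^2$, which grows without limit in $n$. In Algorithm 1, the set $\{e\}$ is maximal heavy at $z$, and it replaces all $n$ paths. The output is $R(s,z)=\alpha$. The true value is $\alpha\,(1-(1-\beta^2)^n)$. □

### 3.4 The calculation of the bound

Weak edges have $p_e\le1/4$. A set passed to Reduce therefore has at most $1+\log_4(1/\theta)$ edges, and at most $2\theta^{-1/2}$ subsets. Every heavy set is a subset of a member, so a maximal one can be found by enumeration.

The families and the number of pluckings are polynomial in $N$ and $1/\theta$. Each entry of $D$ and $W$ is a sum of products of at most $N$ input probabilities, and one matrix inversion finishes the computation. With rational inputs, the exact running time is thus $(N/\delta)^{O(1/\varepsilon)}$ times a polynomial in the input length.

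## 4 An Elimination Algorithm for Symmetric Networks

For symmetric $P$ the factor $p^{-\varepsilon}$ can be removed. The algorithm resembles Gaussian elimination for $(I-P)^{-1}$. It pivots only on nodes of small weight, and it merges nodes when no pivot is available.

### 4.1 The algorithm

The state is a symmetric nonnegative matrix $w$ with zero diagonal, together with a size $m(v)$ for each node. Initially $w=P$ and all sizes are 1.

**Algorithm 2: Bound$(w)$**

1. If there is only one node, return $R=(1)$.
2. *Elimination.* If some $v$ has $\sum_xw(v,x)\le1/4$, delete it and set
$$w'(x,y)=w(x,y)+w(x,v)w(v,y)\qquad(x\ne y).$$
Compute $R=\mathrm{Bound}(w')$. Return it after adding the entries $R(v,v)=1$ and
$$R(v,y)=R(y,v)=\sum_{x\ne v}w(v,x)R(x,y)\qquad(y\ne v).$$
3. *Merging.* Otherwise find a set $X$ with $|X|\ge2$ whose induced graph has minimum cut at least $1/8$. Merge $X$ into one node, adding sizes and parallel weights, to obtain $w'$. Compute $R'=\mathrm{Bound}(w')$ and return $R(x,y)=R'(x',y')$, where $x'$ is the image of $x$.

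The set $X$ exists. In step 3 a graph with $n$ nodes has total weight above $n/8$. Split it repeatedly along cuts of weight below $1/8$ in the induced pieces. If this ended in singletons, the total weight would be below $(n-1)/8$.

There are fewer than $N$ steps. The algorithm therefore uses $O(N^3)$ arithmetic operations and $O(N^2)$ minimum-cut computations.

### 4.2 Preparations

Let $M$ be the largest size that occurs. Fix $L\ge32\ln(3M)$, and write $\varphi(t)=1-e^{-t}$. We attach two undirected random graphs to each state, with all choices independent.

- In the *upper model*, an edge is live with probability $\min\{1,w\}$. Its connection probabilities are $\tau(x,y)$.
- In the *lower model*, an edge is live with probability $\varphi(Lw)$, and a node $v$ fails with probability $f(v)=\binom{m(v)}2e^{-L/8}$. Let $\psi(x,y)$ be the probability of a live path from $x$ to $y$ with no failed node, endpoints included.

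The choice of $L$ gives $L>35$ and

$$f(v)\le\tfrac1{18}e^{-L/16}\le\tfrac1{162}. \tag{6}$$

Primes will refer to the state after one step.

**Lemma 1.** For $\alpha,\beta\ge0$,

$$\varphi(\alpha)\varphi(\beta)\ge\varphi\Big(\frac{\alpha\beta}{1+\alpha+\beta}\Big).$$

*Proof.* Assume $\alpha,\beta>0$ and put $z=\alpha\beta/(1+\alpha+\beta)\le\min\{\alpha,\beta\}$. We have $1/\varphi=1+g$ with $g(t)=1/(e^t-1)$, and $tg(t)$ decreases from 1. With $c=zg(z)\le1$, it follows that

$$(1+g(\alpha))(1+g(\beta))\le\Big(1+\frac c\alpha\Big)\Big(1+\frac c\beta\Big)\le1+\frac cz=1+g(z).\qquad\square$$

**Proposition 3.** If $v$ is eliminated and $x,y\ne v$, then $\tau(x,y)\le\tau'(x,y)$ and $\psi(x,y)\ge\psi'(x,y)$.

*Proof.* Write $w_i=w(v,i)$. Represent the added weights $w_iw_j$ by new independent edges, which we call the *mesh*. This representation is exact in the lower model. In the upper model it can only underestimate $\tau'$.

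Condition on all nodes other than $v$ and all old edges between them. There is nothing to prove if $x$ or $y$ has failed, or if they are already connected. Otherwise let $A$ and $B$ be their components.

*Upper model.* Put $\pi_A=1-\prod_{i\in A}(1-w_i)$, and define $\pi_B$ likewise. The node $v$ joins $A$ to $B$ with probability $\pi_A\pi_B$. For $c,t_i\in[0,1]$, concavity in $c$ gives

$$1-\prod_i(1-ct_i)\ge c\Big(1-\prod_i(1-t_i)\Big).$$

Applying this twice, we find that a mesh edge joins $A$ to $B$ with probability

$$1-\prod_{i\in A}\prod_{j\in B}(1-w_iw_j)\ge1-\prod_{i\in A}(1-w_i\pi_B)\ge\pi_A\pi_B.$$

*Lower model.* Put $a=\sum_{i\in A}w_i$, $b=\sum_{i\in B}w_i$ and $r=1/4-a-b\ge0$. By symmetry assume $a\le b$, so that $a\le1/8$ and $ab\le1/64$.

To connect $A$ and $B$, the mesh must join them directly, or join each of them to a node outside $A\cup B$. This has probability at most

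$$Q=1-\big(1-\varphi(Lab)\big)\big(1-\varphi(Lar)\varphi(Lbr)\big).$$

The node $v$ connects them with probability $Q_v=(1-f(v))\varphi(La)\varphi(Lb)$. We must show that $Q_v\ge Q$.

Put $h=1/2+L/16$. By (6), we have $1-f(v)\ge\varphi(h)$. Since $1+La\le2h$, Lemma 1 gives $Q_v\ge\varphi(La/3)\varphi(Lb)$.

Now let $\alpha=La(1/12+b)$ and $\beta=3Lb/4$. Then $\alpha+Lar\le La/3$ and $\beta+Lbr\le Lb$. The union of independent events of probabilities $\varphi(s)$ and $\varphi(t)$ has probability $\varphi(s+t)$. Splitting both factors in this way gives

$$Q_v\ge1-\big(1-\varphi(\alpha)\varphi(\beta)\big)\big(1-\varphi(Lar)\varphi(Lbr)\big).$$

Finally, $1+\alpha\le1+5L/192\le L/16$, so

$$\alpha\beta=Lab\,(L/16+\beta)\ge Lab\,(1+\alpha+\beta).$$

Lemma 1 gives $\varphi(\alpha)\varphi(\beta)\ge\varphi(Lab)$, and hence $Q_v\ge Q$. □

*The same $L$ is used before and after the step, so the inflation does not accumulate over eliminations.*

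**Proposition 4.** If $v$ is eliminated and $y\ne v$, then

$$\tau(v,y)\le\sum_xw(v,x)\tau(x,y),\qquad\psi(v,y)\ge\sum_xw(v,x)\psi(x,y).$$

*Proof.* The first inequality is a union bound over the first edge of a simple path.

For the second, let $K$ be the set of nodes connected to $y$ without using $v$, and put $Y=\sum_{x\in K}w(v,x)\le1/4$. Concavity gives $\varphi(LY)\ge\varphi(4Y)\ge4\varphi(1)Y$. By (6),

$$\psi(v,y)=(1-f(v))\,\mathbb E\varphi(LY)\ge2\,\mathbb EY.$$

If $x$ is connected to $y$, then either $x\in K$ or $v$ is connected to $y$. Hence

$$\sum_xw(v,x)\psi(x,y)\le\mathbb EY+\tfrac14\psi(v,y)\le\psi(v,y).\qquad\square$$

**Proposition 5.** If $X$ is merged, then $\tau(x,y)\le\tau'(x',y')$ and $\psi(x,y)\ge\psi'(x',y')$ for all $x,y$.

*Proof.* The first inequality follows from the union bound on parallel edges.

For the second, let the edges inside $X$ appear at independent exponential times with rates $w$. At time $L$ they have the law of the lower model. When there are $j\ge2$ components, the weight between components is at least $j/16$, and joining two components lowers $\binom j2$ by $j-1$. Thus

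$$\frac{d}{dt}\,\mathbb E\binom j2\le-\frac18\,\mathbb E\binom j2 .$$

So these edges fail to connect $X$ with probability at most $\binom{|X|}2e^{-L/8}$. Moreover,

$$\binom{|X|}2+\sum_{x\in X}\binom{m(x)}2\le\binom{\sum_{x\in X}m(x)}2.$$

Consider the event that $X$ is internally connected and has no failed node. By the last two bounds, it is at least as likely as the survival of the merged node. It is also independent of all other nodes and edges. Couple the models so that the merged node survives only on this event. Every path of the merged model then lifts to a path of the original one. □

### 4.3 The upper bound

**Theorem 2.** Let $P$ be symmetric. Let $M$ be the largest size in the run of Algorithm 2, let $L\ge32\ln(3M)$, and put $p_e^*=1-e^{-Lp_e}$. The output satisfies

$$\tau\le R\le1.01\,\tau^*.$$

For a nonempty seed set $S$, first identify the seeds into one node $s$ of size 1, adding parallel weights. With $M$ taken from this run, $U(S)=|S|+\sum_{v\notin S}R(s,v)$ satisfies

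$$\sigma_P(S)\le U(S)\le1.01\,\sigma_{P^*}(S).$$

*Proof.* We show that $\tau\le R\le\frac{162}{161}\psi$ in every state, by induction on the number of nodes. Diagonal entries satisfy this by (6). Proposition 5 handles a merging. For an elimination, Proposition 3 handles pairs that avoid $v$, and Proposition 4 then handles the pairs $(v,y)$.

In the initial state no node fails, so $\psi=\tau^*$. When the seeds are identified, the upper model dominates the identified network under $P$, and the lower model equals the identified network under $P^*$. Summing over $v$ completes the proof. □

One run bounds all $N$ single-node spreads through the vector $R\mathbf 1$. This vector can replace $(I-P)^{-1}\mathbf 1$ in the initialization of the UBLF algorithm of [1].

## 5 Discussions on the Upper Bounds

Three questions remain. How large can the gain over earlier bounds be? Are there matching lower bounds? Is the logarithm needed?

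### 5.1 Comparison with earlier bounds

**Example 2.** Join a seed $s$ to one node of a clique on the other $N-1$ nodes by an undirected edge of probability $1/N$. Give the clique edges probability $\rho$. The spread is at most 2. Theorem 2 guarantees $U\le1.01(1+L)=O(\log N)$. For fixed $\varepsilon$ and $\delta$, Corollary 1 guarantees $U=O(N^\varepsilon\log N)$.

If $\rho\ge N^{-1/2}$, the term $t=6$ of (1) is at least $((N-2)\rho)^5/N$, which exceeds $N$ for large $N$. Small probabilities and large $N$, the conditions suggested in Section 5.1 of [1], therefore do not suffice to make (1) tight.

If $\rho=1$, the basic bound of [6] and the bound of [8] assign each clique node the value $1-(1-1/N)^n$. Here $n$ counts nonbacktracking walks from $s$ to that node, and it is at least exponential in $N$. Both bounds equal $N-o(1)$. □

### 5.2 Lower bounds

**Corollary 2.** Let $P^-$ be a matrix whose inflation in Corollary 1 is at most $P$. For instance, it suffices that $p_e^-\le(p_e/L)^{1/(1-\varepsilon)}$. The bound $U^-$ computed for $P^-$ satisfies

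$$\frac{\sigma_{P^-}(S)}{1+\delta}\le\frac{U^-(S)}{1+\delta}\le\sigma_P(S).$$

For symmetric $P$, Algorithm 2 gives the same inequalities with $\delta=0.01$ and $P^-=P/(32\ln(3N))$.

*Proof.* Apply Corollary 1 or Theorem 2 to $P^-$, and use the monotonicity of the spread in the probabilities. □

### 5.3 The logarithmic factor

The inflation in Theorem 2 depends on $M$ and not directly on $N$. It is constant on any family of networks for which the merged sets have bounded size.

In the worst case, Algorithm 2 does need the logarithm. On a path with probabilities $1/2$ and a seed at one end, it merges all nodes and returns $U=N$. The inflated spread is at most $e^{L/2}$, so $L\ge2\ln(N/1.01)$ is necessary. This is a limit of the algorithm, and we prove no such limit for other polynomial-time bounds.

## 6 Related Work

The first line of work gives deterministic bounds on the spread. Besides [1], it includes the spectral bounds of Lemonnier et al. [4] and the bounds for triggering models of Khim et al. [5]. The closest results are those of Abbe et al. [6], [7] and Lokhov and Saad [8]. Their basic bounds are much cheaper than ours, and message passing is exact on trees, which ours are not. The tunable bounds of [6], [7] can be sharpened at a cost that may grow exponentially in the tuning parameter. Taking the minimum of any of these bounds and ours preserves our guarantees.

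Požar and Krész [9] survey the analytical approximations and add higher-order ones, which they evaluate empirically. Exact computation is efficient for bounded pathwidth [11]. We know of no earlier deterministic polynomial-time bound with a guarantee like that of Theorem 1 or Theorem 2 on all networks of the respective class.

The second line is randomized. Sampling approximates the spread with no inflation, and Feng, Fu and Guo [10] give a fully polynomial randomized approximation scheme for each $\tau(x,y)$. These estimates are more accurate than our bounds, but they can fail with positive probability.

Our proofs borrow several ideas. Plucking and discarding terms go back to Razborov [12], and the probabilistic form of plucking to Rossman [13]. Gopalan et al. [18] used it for deterministic DNF counting. Proposition 1 is a variant of known results [14]–[17]. The inequality $\tau\le W+D\tau$ is a renewal argument of the kind in [21]. The splitting argument in Section 4.1 is that of Benczúr and Karger [19], and highly connected components are also contracted in [10]. Star-triangle replacements in reliability go back to Lehman [22]. The contributions here are the two algorithms and their two-sided guarantees, including the comparison at two rates in Proposition 3.

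## 7 Conclusion

We replaced the walk bound of [1] by deterministic bounds whose overestimate is controlled on every IC network. The required inflation is $O(\log N)\,p^{-\varepsilon}$ for directed networks, in polynomial time for fixed $\varepsilon$, and $O(\log N)$ for symmetric networks. The results are theoretical, and we report no experiments.

We leave open whether the factor $p^{-\varepsilon}$ can be removed for directed networks, and whether constant inflation is attainable in polynomial time.
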